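\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Bounding the Distribution of Treatment Effects\\ under Support Restrictions: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim (2014) characterized the sharp bounds on the distribution of treatment effects when the potential outcomes have known marginal distributions and lie jointly in a closed set. That proof starts from Kantorovich duality for a discontinuous cost with infinite values, and then decomposes the dual functions into level sets. I give a one-page proof that needs neither step. Each marginal is cut into $n$ intervals of equal probability, and the intervals are paired as cheaply as possible. The sets in Kim's formula are read off from this pairing, and a joint distribution attaining the bound is obtained by letting $n$ grow. The only results quoted are two basic facts about weak convergence. The argument also covers marginals with atoms.
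\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main theorem of Kim (2014). The theorem concerns the distribution of treatment effects (DTE),
\[
F_\Delta(\delta)=\Pr(Y_1-Y_0\le\delta),
\]
where $Y_1$ and $Y_0$ are an individual's treated and untreated outcomes. An experiment reveals the marginal distribution of each outcome. Economic reasoning may add that the pair lies in a closed set $C$, as with the monotone treatment response (MTR) assumption $Y_1\ge Y_0$ of Manski (1997). Kim expressed the best bounds on the DTE implied by this information as suprema over decreasing sequences of open sets.

With no restriction on the support, the bounds go back to Makarov (1981) and R\"uschendorf (1982), and Fan and Park (2010) brought them to program evaluation. That case can be treated with the theorem of Strassen (1965), which involves one set in place of a sequence. Under MTR, C\^ot\'e and Wang (2026) construct extremal joint distributions by algorithms that pair atoms of equal size. Their algorithms rely on the order structure of that particular restriction. Galichon and Henry (2026) survey related uses of optimal transportation. For a general closed set $C$, Kim's proof is the only one I know. It takes the Kantorovich duality theorem as given, and spends several pages converting the dual functions into sets.

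The proof below obtains the sets directly from a finite assignment problem, and its ingredients are classical. Integer prices for an optimal assignment are due to Egerv\'ary (1931). I derive them in a few lines by the path construction familiar from Rockafellar (1966) and Rochet (1987). Dudley (1968) used finite matchings to prove a version of Strassen's theorem, and Villani (2009, Theorem 5.10) proves Kantorovich duality starting from finite assignments. The easy half of my proof extends Kim's picture of disjoint triangles under MTR. The contribution here is to set up the finite problem so that its prices give an admissible sequence of sets for the \emph{original} problem, with no error term. Dual functions on the real line are then never needed.

Section 2 fixes notation and compares the two approaches. Section 3 states the theorem and specializes it to MTR, and Section 4 concludes. Appendix A contains the complete proof. Appendix B allows the marginals to have atoms.

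\section{Basic Setup and Assignment Approach}

This section lists what the proof assumes and explains why it is short.

\subsection{Basic Setup}

For $d\in\{0,1\}$, write $\mu_d$ for the distribution of $Y_d$ and $F_d$ for its distribution function. Fix a closed set $C\subseteq\R^2$. Let $\Pi_C$ be the set of probability measures $\pi$ on $\R^2$ that have marginals $\mu_0,\mu_1$ and satisfy $\pi(C)=1$. The support restriction says that the distribution of $(Y_0,Y_1)$ belongs to $\Pi_C$. In particular, $\Pi_C$ is nonempty.

\begin{assumption}
$F_0$ and $F_1$ are continuous.
\end{assumption}

This is weaker than the absolute continuity assumed by Kim. A \emph{chain} is a sequence $\{A_k\}_{k\in\mathbb{Z}}$ of open subsets of $\R$, possibly empty, with $A_{k+1}\subseteq A_k$ for all $k$.

I use two standard facts. They are the direct half of Prokhorov's theorem and part of the portmanteau theorem (Billingsley (1999), Theorems 5.1 and 2.1).
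\begin{description}
\item[(W1)] A tight sequence of probability measures on $\R^2$ has a subsequence that converges weakly to a probability measure. This applies in particular when both sequences of marginals converge weakly.
\item[(W2)] If $\pi_n\to\pi$ weakly and $G$ is open, then $\pi(G)\le\liminf_n\pi_n(G)$.
\end{description}

\subsection{Optimal Transportation Approach}

Kim writes the lower bound as a transportation problem whose cost is $\mathbf{1}\{y_1-y_0<\delta\}$ on $C$ and infinite off $C$. The proof then has two layers.

The first layer is Kantorovich duality for lower semicontinuous costs with values in $[0,\infty]$, in the form with bounded continuous dual functions. Its standard proofs treat regular costs first, either by infinite-dimensional convex duality (Villani (2003), Theorem 1.3) or by constructing dual functions from a limit of finite assignments (Villani (2009), Theorem 5.10). A further approximation is needed to reach costs like this one.

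The second layer passes from functions to sets. Each dual pair is written as an average of integer-valued pairs. These are checked to be feasible, a good one is selected, and its second component is replaced by a conjugate function. A separate argument then inserts the positive parts that appear in the formula. This layer can be written more compactly, but doing so leaves the first layer in place.

\subsection{Assignment Approach}

I cut each axis into $n$ open intervals of probability $1/n$ and replace the infinite cost by $n$. Each of the $n^2$ rectangles is charged the \emph{smallest} cost of any of its points. Three features of this choice make both layers unnecessary.

First, the costs form an integer matrix, so shortest paths give integer prices and nothing has to be rounded. Second, a price inequality for a rectangle holds at every one of its points, so the level sets of the prices can be put straight into Kim's formula. Third, the cheapest points of the paired rectangles form a distribution whose marginal distribution functions are within $1/n$ of $F_0$ and $F_1$. A single weak limit therefore restores the marginals, enforces the support restriction and yields attainment.

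\section{Main Results}

\subsection{Characterization}

The following is Theorem 1 of Kim (2014), with the meaning of sharpness written out.

\begin{theorem}
For $\delta\in\R$, let
\begin{align*}
F_\Delta^L(\delta)&=\sup_{\{A_k\}}\sum_{k=-\infty}^{\infty}\max\{\mu_0(A_k)-\mu_1(A_k^C),0\},\\
F_\Delta^U(\delta)&=1-\sup_{\{B_k\}}\sum_{k=-\infty}^{\infty}\max\{\mu_0(B_k)-\mu_1(B_k^C),0\},
\end{align*}
where the suprema run over all chains and
\begin{align*}
A_k^C={}&\{y_1:\exists\, y_0\in A_k,\ (y_0,y_1)\in C,\ y_1-y_0\ge\delta\}\\
&\cup\{y_1:\exists\, y_0\in A_{k+1},\ (y_0,y_1)\in C,\ y_1-y_0<\delta\},\\
B_k^C={}&\{y_1:\exists\, y_0\in B_k,\ (y_0,y_1)\in C,\ y_1-y_0\le\delta\}\\
&\cup\{y_1:\exists\, y_0\in B_{k+1},\ (y_0,y_1)\in C,\ y_1-y_0>\delta\}.
\end{align*}
If $\Pr((Y_0,Y_1)\in C)=1$, then $F_\Delta^L(\delta)\le F_\Delta(\delta)\le F_\Delta^U(\delta)$. The bounds are sharp:
\begin{equation}
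F_\Delta^L(\delta)=\min_{\pi\in\Pi_C}\pi\{y_1-y_0<\delta\},\qquad
F_\Delta^U(\delta)=\max_{\pi\in\Pi_C}\pi\{y_1-y_0\le\delta\},\label{sharp}
\end{equation}
and both extrema are attained.
\end{theorem}

\begin{proof}
The proof is in Appendix A.
\end{proof}

\medskip
The two bounds are cases of one identity for the least probability of an open set. Each term of the sum is a Fr\'echet lower bound for one rectangle, and the support restriction makes these rectangles disjoint. The substance of the theorem is that such families of rectangles capture all the available information.

\begin{remark}
(Strict inequality in the lower bound) The identities \eqref{sharp} are those established by Kim; see problems (9) and (10) and footnote 9 of that paper. The strict inequality cannot be relaxed. If $\mu_0=\mu_1$ and $C$ is the diagonal, then $F_\Delta^L(0)=0$ while $F_\Delta(0)=1$. The best lower bound for the weak inequality follows from \eqref{sharp} by exchanging two infima:
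\[
\inf_{\pi\in\Pi_C}\pi\{y_1-y_0\le\delta\}
=\inf_{\pi\in\Pi_C}\,\inf_{t>\delta}\pi\{y_1-y_0<t\}
=\inf_{t>\delta}F_\Delta^L(t).
\]
Zhang and Richardson (2024) treat this distinction in detail for $C=\R^2$.
\end{remark}

\subsection{An Economic Example}

Kim specializes the theorem by studying the monotonicity of an optimal dual function. For the lower bound under MTR, one can work with the sets alone. The resulting formula appears in the proof of Kim's Corollary 1.

\begin{corollary}
If $C=\{y_1\ge y_0\}$ and $\delta>0$, then
\[
F_\Delta^L(\delta)=\sup_{\{a_k\}}\sum_{k=-\infty}^{\infty}
\max\bigl\{F_1(\min\{a_k+\delta,a_{k+1}\})-F_0(a_k),\,0\bigr\},
\]
where the supremum runs over nondecreasing sequences in $[-\infty,\infty]$.
\end{corollary}

\begin{proof}
The proof is in Appendix A.
\end{proof}

\section{Conclusion}

Kim's bounds follow from pairing quantile intervals at least cost. The index $k$ in the formula is an integer price in this finite problem, and $A_k$ is the union of the intervals whose price is at least $k$. The same pairings yield an extremal joint distribution in the limit.

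\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item C\^ot\'e, B. and R. Wang (2026). ``Probability of Worthwhile Effect of Monotone-Response Treatments,'' arXiv:2607.14414.
\item Dudley, R. M. (1968). ``Distances of Probability Measures and Random Variables,'' \emph{Annals of Mathematical Statistics}, 39, 1563--1572.
\item Egerv\'ary, J. (1931). ``On Combinatorial Properties of Matrices'' (in Hungarian), \emph{Matematikai \'es Fizikai Lapok}, 38, 16--28.
\item Fan, Y. and S. S. Park (2010). ``Sharp Bounds on the Distribution of Treatment Effects and Their Statistical Inference,'' \emph{Econometric Theory}, 26, 931--951.
\item Galichon, A. and M. Henry (2026). ``An Econometrician's Guide to Optimal Transport,'' arXiv:2604.04227.
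\item Kim, J. H. (2014). ``Identifying the Distribution of Treatment Effects under Support Restrictions,'' arXiv:1410.5885.
\item Makarov, G. D. (1981). ``Estimates for the Distribution Function of a Sum of Two Random Variables when the Marginal Distributions are Fixed,'' \emph{Theory of Probability and its Applications}, 26, 803--806.
\item Manski, C. F. (1997). ``Monotone Treatment Response,'' \emph{Econometrica}, 65, 1311--1334.
\item Rochet, J.-C. (1987). ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context,'' \emph{Journal of Mathematical Economics}, 16, 191--200.
\item Rockafellar, R. T. (1966). ``Characterization of the Subdifferentials of Convex Functions,'' \emph{Pacific Journal of Mathematics}, 17, 497--510.
\item R\"uschendorf, L. (1982). ``Random Variables with Maximum Sums,'' \emph{Advances in Applied Probability}, 14, 623--632.
\item Strassen, V. (1965). ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.
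\item Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Zhang, Z. and T. S. Richardson (2024). ``Bounds on the Distribution of a Sum of Two Random Variables: Revisiting a Problem of Kolmogorov with Application to Individual Treatment Effects,'' arXiv:2405.08806.
\end{list}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A}

\subsection*{Proof of Theorem 1}

Let $E\subseteq\R^2$ be open. For a chain $\{A_k\}$, put
\[
A_k^*=\{y_1:\exists\, y_0\in A_k,\ (y_0,y_1)\in C\setminus E\}
\cup\{y_1:\exists\, y_0\in A_{k+1},\ (y_0,y_1)\in C\cap E\}.
\]
Each of the two sets is the projection of an intersection of an open set and a closed set. Hence $A_k^*$ is $\sigma$-compact, and so Borel. I show that
\begin{equation}
\min_{\pi\in\Pi_C}\pi(E)=L,\qquad\text{where }
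L=\sup_{\{A_k\}}\sum_{k}\max\{\mu_0(A_k)-\mu_1(A_k^*),0\}.\label{main}
\end{equation}
The choices $E=\{y_1-y_0<\delta\}$ and $E=\{y_1-y_0>\delta\}$ give the two identities in \eqref{sharp}, and these imply the bounds on $F_\Delta(\delta)$.

\paragraph{Lemma A.1}
\emph{Let $(c_{ij})$ be an $n\times n$ integer matrix with $\sum_i c_{ii}\le\sum_i c_{i\sigma(i)}$ for every permutation $\sigma$. Then there are integers $u_1,\dots,u_n$ such that $u_i-c_{ij}\le u_j-c_{jj}$ for all $i,j$.}

\paragraph{Proof of Lemma A.1}
Give a step from $i$ to $j$ the length $c_{ij}-c_{jj}$. A cycle through distinct indices, viewed as a permutation $\sigma$, has length $\sum_i c_{i\sigma(i)}-\sum_i c_{ii}\ge0$. Deleting cycles therefore never lengthens a walk, and only finitely many walks have no repeated index. So among all finite walks starting at $i$, including the one with no steps, there is a shortest. Let $u_i$ be its length. Stepping from $i$ to $j$ and continuing along a shortest walk from $j$ shows that $u_i\le c_{ij}-c_{jj}+u_j$. $\blacksquare$

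\paragraph{Step 1. Every $\pi\in\Pi_C$ has $\pi(E)\ge L$.}
Given a chain, let
\[
R_k=\{(y_0,y_1)\in C:\ y_0\in A_k,\ y_1\notin A_k^*\}.
\]
A point of $R_k$ lies in $E$, by the first part of the definition of $A_k^*$. It then has $y_0\notin A_{k+1}$, by the second part. Since the sets $A_k\setminus A_{k+1}$ are disjoint, the $R_k$ are disjoint subsets of $E$. Using $\pi(C)=1$,
\[
\pi(E)\ge\sum_k\pi(R_k)\ge\sum_k\max\{\mu_0(A_k)-\mu_1(A_k^*),0\}.
\]
Thus $\pi(E)\ge L$. In particular, $L\le1$.

\paragraph{Step 2. A cheapest pairing has average cost at most $L$.}
Fix $n\ge1$. By Assumption 1, deleting $n-1$ suitable points splits $\R$ into open intervals $I_1,\dots,I_n$, each of $\mu_0$-measure $1/n$. Choose $J_1,\dots,J_n$ in the same way for $\mu_1$. Define
\[
c(z)=\begin{cases}0,& z\in C\setminus E,\\ 1,& z\in C\cap E,\\ n,& z\notin C,\end{cases}
\qquad\qquad c_{ij}=\min_{z\in I_i\times J_j}c(z).
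\]
Renumber the $J_j$ to make $\sum_j c_{jj}$ as small as possible. Take $u_1,\dots,u_n$ from Lemma A.1 and form the chain
\[
A_k=\bigcup_{i:\,u_i\ge k}I_i .
\]
Suppose that $A_k^*$ meets $J_j$. Then for some $i$, either $u_i\ge k$ and $c_{ij}=0$, or $u_i\ge k+1$ and $c_{ij}\le1$. In both cases $u_j-c_{jj}\ge u_i-c_{ij}\ge k$. Consequently,
\begin{align}
n\bigl(\mu_0(A_k)-\mu_1(A_k^*)\bigr)
&\ge\#\{j:u_j\ge k\}-\#\{j:u_j-c_{jj}\ge k\}\label{count}\\
&=\#\{j:u_j-c_{jj}<k\le u_j\}.\nonumber
\end{align}
Each $j$ is counted in the last line for exactly $c_{jj}$ values of $k$. Summing over $k$ gives
\begin{equation}
\frac1n\sum_{j=1}^n c_{jj}\le L.\label{finite}
\end{equation}

\paragraph{Step 3. Some $\pi\in\Pi_C$ has $\pi(E)\le L$.}
Pick $z_j\in I_j\times J_j$ with $c(z_j)=c_{jj}$, and let $\pi_n$ put mass $1/n$ on each $z_j$. Since $c\ge1$ on $E$ and $c=n$ off $C$, \eqref{finite} gives
\[
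\pi_n(E)\le L,\qquad \pi_n(\R^2\setminus C)\le L/n\le 1/n.
\]
The first marginal of $\pi_n$ gives mass $1/n$ to each $I_i$, as $\mu_0$ does, so its distribution function is everywhere within $1/n$ of $F_0$. The same holds for the second marginal and $F_1$. By (W1), a subsequence of $\{\pi_n\}$ converges weakly to some $\pi$, whose marginals must be $\mu_0$ and $\mu_1$. The sets $E$ and $\R^2\setminus C$ are open, so (W2) yields $\pi(E)\le L$ and $\pi(\R^2\setminus C)=0$. Together with Step 1, this proves \eqref{main}. $\blacksquare$

\subsection*{Proof of Corollary 1}

Given a chain, let $a_k=\inf A_k$, with $\inf\emptyset=\infty$. Since $A_k$ is open, $A_k\subseteq(a_k,\infty)$. Because $A_{k+1}\subseteq A_k$, dropping the condition $y_1-y_0<\delta$ from the second part of $A_k^C$ does not change the union. Hence
\[
A_k^C=(a_k+\delta,\infty)\cup(a_{k+1},\infty).
\]
Enlarging every $A_k$ to $(a_k,\infty)$ therefore leaves every $A_k^C$ unchanged and does not decrease $\mu_0(A_k)$. For a chain of such half-lines,
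\[
\mu_0(A_k)-\mu_1(A_k^C)=F_1(\min\{a_k+\delta,a_{k+1}\})-F_0(a_k).\qquad\blacksquare
\]

\section*{Appendix B}

Theorem 1 remains true without Assumption 1, and only the choice of intervals changes. Let $q_d$ be the quantile function of $\mu_d$ on $(0,1)$, and set $q_d(0)=-\infty$ and $q_d(1)=\infty$. Use the overlapping open intervals
\[
I_i=\Bigl(q_0\bigl(\tfrac{i-1}{n}\bigr)-\tfrac1n,\ q_0\bigl(\tfrac in\bigr)+\tfrac1n\Bigr),\qquad
J_j=\Bigl(q_1\bigl(\tfrac{j-1}{n}\bigr)-\tfrac1n,\ q_1\bigl(\tfrac jn\bigr)+\tfrac1n\Bigr),
\]
where the indices are those before the renumbering in Step 2.

Let $U$ be uniform on $(0,1)$. Then $q_d(U)$ has distribution $\mu_d$, with $q_0(U)\in I_{\lceil nU\rceil}$ and $q_1(U)\in J_{\lceil nU\rceil}$. So a union of $m$ of the $I_i$ has $\mu_0$-measure at least $m/n$, and a Borel set that meets at most $m$ of the $J_j$ has $\mu_1$-measure at most $m/n$. This is all that \eqref{count} requires.

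In Step 3, the first marginal of $\pi_n$ is the distribution of $x_{n,\lceil nU\rceil}$ for certain points $x_{n,i}\in I_i$. This variable converges to $q_0(U)$ whenever $q_0$ is continuous at $U$, which holds almost surely because $q_0$ is monotone. The first marginals thus converge weakly to $\mu_0$, and likewise the second marginals converge weakly to $\mu_1$. The rest of the proof is unchanged. $\blacksquare$

\end{document}
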